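# Integer Flow with Multipliers on Forests

Claude

*Autonomous unpublished manuscript*

### — A Classification for Fixed Sets of Integer Multipliers —

**Abstract**

Deciding whether a network with multipliers 1 and 2 has a valid integer flow is NP-complete [1]. We show that this holds even for disposition networks whose underlying graph is a spider, that is, a subdivided star. Throughout, parallel arcs are allowed and numbers are given in binary. We then classify the problem for every fixed finite set Γ of positive integer multipliers, not all equal to 1, and every minor-closed class of forests. If Γ consists of powers of one integer, the problem is NP-complete when the class contains all spiders, and polynomial otherwise. For every other Γ the same holds with paths in place of spiders. Our proofs also answer the two questions of Briański et al. [4] on path-like integer programs. Feasibility is polynomial for entries of absolute value at most 2 and NP-complete for entries of absolute value at most 3. For nonnegative variables without upper bounds it is polynomial under every fixed bound on the entries.

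## 1 Introduction

A network is a loopless digraph with an integer balance $b(v)$ at each node. Each arc $a$ has integer bounds $0\le l_a\le u_a\le\infty$ and a positive integer multiplier $\mu_a$. An assignment $f$ of integers to the arcs is a *valid integer flow* if it meets two conditions:

- Capacities: $l_a\le f(a)\le u_a$ for every arc $a$.
- Balances: for every node $v$,
$$\sum_{a\text{ leaves }v}f(a)-\sum_{a\text{ enters }v}\mu_a f(a)=b(v).$$

Sahni [11] proved that deciding the existence of such a flow is NP-complete. Beygang, Engels, Krumke, Schrader and Zeck [1, Theorems 1 and 2] showed that the multipliers 1 and 2 suffice, even in *disposition networks*. These are bipartite networks with sides $X,Y$ in which all arcs of multiplier 2 lead from $X$ to $Y$ and no source-sink path uses two of them. Engels and Schrader [7] continued with the approximability of the associated transportation problem. On series-parallel networks, a maximum integer flow can be found in pseudopolynomial time [2].

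We ask how simple the network can be while the problem stays hard.

**Definition 1** *The* underlying graph *of a network is the simple graph obtained by forgetting directions and merging arcs with the same two ends. For a finite set $\Gamma$ of positive integers and a graph class $\mathcal C$, $\mathrm{IF}(\Gamma,\mathcal C)$ is the problem of deciding whether a network with multipliers in $\Gamma$ and underlying graph in $\mathcal C$ has a valid integer flow. A* spider *is a tree with at most one node of degree greater than 2.*

It matters that an edge may carry several arcs, since otherwise the balances determine the flow on a forest. Two arcs per edge suffice for all our hardness results. For every minor-closed class $\mathcal C$ of forests and every $\Gamma\not\subseteq\{1\}$ we obtain:

| | Γ consists of powers of one integer | every other Γ |
|---|---|---|
| $\mathcal C$ misses some path | polynomial | polynomial |
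| $\mathcal C$ contains all paths but misses some spider | polynomial | NP-complete |
| $\mathcal C$ contains all spiders | NP-complete | NP-complete |

The first row already follows from algorithms for bounded treedepth [9]. Integer programs with entries bounded by 2 are known to be NP-hard at dual treewidth 2 [6]. The closest earlier work is by Briański, Lassota, Pekárková, Pilipczuk and Reuter [4]. They call an integer program *path-like* if each variable occurs only in one equation or in two consecutive ones, and they prove NP-hardness for entries bounded by 8. They ask what happens for smaller entries, and what happens without upper bounds on the variables.

All our results concern feasibility. Unlike the satisfiability reduction of [1], our reductions use large numbers. This is unavoidable unless P = NP, because on forests the recursion (1) below takes polynomial time for finite capacities written in unary.

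Section 2 contains the reductions. Section 3 describes the effect of the arcs on a single edge, and Section 4 composes these effects along a path. Section 5 gives the algorithm and the classification. Section 6 treats paths without upper bounds. Unless stated otherwise, $[l,u]$ is an interval of integers.

## 2 Complexity

Both reductions start from the following NP-complete problem [8].

> [SubsetSum] The input consists of positive integers $a_1,\dots,a_n$ and $t\le\sum_i a_i$. Is there a vector $\xi\in\{0,1\}^n$ with $\sum_i a_i\xi_i=t$?

As in [1], we produce large numbers by chains of small multipliers. As in [4], we read a path as a sequence of operations on one integer.

Fix $p,q\in\Gamma\setminus\{1\}$, possibly equal. A *program* acts on an integer register $x$, initially 0. It is a sequence of instructions of the following kinds:

- multiply $x$ by $p$ or by $q$;
- divide $x$ by $p$ or by $q$, failing unless the division is exact;
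- $\mathrm{ADD}[l,u]$: add a freely chosen element of $[l,u]$;
- $\mathrm{CHECK}[l,u]$: fail unless $x\in[l,u]$.

For $r\in\{p,q\}$ put $\hat r=r-1$ if $1\in\Gamma$, and $\hat r=r^2-1$ otherwise. The number $g=\gcd(\hat p,\hat q)$ is coprime to $p$ and $q$.

In the constructions we allow negative flows and bounds. Subtracting the lower bound from each flow, and adjusting the balances, removes them at the end.

**Lemma 1** *A program can be translated in polynomial time into a network on a path, with multipliers in $\Gamma$ and at most two arcs per edge, that has the following property. If balance 0 is imposed at all nodes but the last, the possible net inflows at the last node are exactly the numbers $gx$, where $x$ is a possible result of the program. If $1\in\Gamma$, each edge carries at most one arc of multiplier greater than 1.*

**Proof**
Let $s$ be the net amount that an edge takes from its left node. We describe the net amount it delivers to its right node.

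A single forward arc of multiplier $r$ delivers $rs$. A single backward arc delivers $s/r$ and requires $r\mid s$. For $s=gx$ this is equivalent to $r\mid x$. A forward arc with bounds $gl,gu$, followed by a division, realizes $\mathrm{CHECK}[l,u]$.

Next we realize $s\mapsto s+\hat r z$ with $z\in[l,u]$. If $1\in\Gamma$, take two forward arcs, one of multiplier 1 and one of multiplier $r$ with flow $z\in[l,u]$. Otherwise take a forward and a backward arc of multiplier $r$, with flows $y$ and $z'\in[rl,ru]$. Then $s=y-rz'$, and the edge delivers $ry-z'=rs+\hat r z'$. A subsequent division by $r$ succeeds exactly when $r\mid z'$.

Put $p'=\hat p/g$ and $q'=\hat q/g$. We can now add $p'y+q'z$ to the register, with $y$ and $z$ in prescribed intervals. Fix a power $N>p'q'+p'$ of $p$. To perform $\mathrm{ADD}[l,u]$, multiply by $N$, add $p'y+q'z$ with
$$\lfloor Nl/p'\rfloor-q'\le y\le\lceil Nu/p'\rceil,\qquad 0\le z<p',$$
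and divide by $N$. Since $p'$ and $q'$ are coprime, the added numbers include all of $[Nl,Nu]$. They lie strictly between $N(l-1)$ and $N(u+1)$, so the effect is as required.

All flows arising in a run have polynomial encoding length. Arcs for which no bounds were specified can therefore be given redundant finite bounds.

□

For the spider we use one leg per item. Let $p=q$, and let $N$ be the least power of $q$ with $N\ge a_i$. The program of leg $i$ is
$$\mathrm{ADD}[0,1];\quad\text{multiply by }N;\quad \mathrm{ADD}[a_i-N,0];\quad\mathrm{CHECK}[0,a_i].$$
We identify the last nodes of all legs and give this centre the balance $-gt$.

**Theorem 1** *If $\Gamma$ contains an integer greater than 1, then $\mathrm{IF}(\Gamma,\text{spiders})$ is NP-complete. If also $1\in\Gamma$, this holds for bipartite networks in which every arc leads from $X$ to $Y$. In particular, it holds for disposition networks whose underlying graph is a spider.*

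**Proof**
A feasible integer program has a solution of polynomial encoding length [12, Section 17.1], so the problem is in NP.

Before its check, leg $i$ can produce exactly the values $[a_i-N,0]\cup[a_i,N]$. After the check, only 0 and $a_i$ remain. By Lemma 1, a valid flow exists if and only if the SubsetSum instance is solvable.

Suppose $1\in\Gamma$. Inserting an edge with a single arc of multiplier 1 and redundant bounds does not affect a leg. Working outwards from the centre, insert such edges so that every arc of multiplier greater than 1 has its tail at even distance from the centre. Let $X$ be the set of nodes at even distance and $Y$ the rest. An arc from $Y$ to $X$ now has multiplier 1, so we can reverse it by negating its flow and bounds. Finally we shift all lower bounds to 0. Every directed path of the resulting network has at most one arc.

□

Now suppose that $\Gamma$ does not consist of powers of one integer. Then it contains $p,q>1$ whose vectors of prime exponents are not proportional. We show that a single path can make all $n$ choices.

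Write $\nu_\ell$ for the exponent of a prime $\ell$. Among the primes dividing $pq$, let $\pi$ minimize and $\sigma$ maximize the ratio $\nu_\ell(q)/\nu_\ell(p)$, which may be infinite. The minimum and maximum differ. Hence
$$\bar P=p^{\nu_\sigma(q)}q^{-\nu_\sigma(p)},\qquad \bar Q=q^{\nu_\pi(p)}p^{-\nu_\pi(q)}$$
are integers, $\pi$ divides $\bar P$ but not $\bar Q$, and $\sigma$ divides $\bar Q$ but not $\bar P$. A program can multiply or exactly divide by either number, by performing the necessary multiplications before the divisions.

Let $Q=\bar Q^{\,h}$, where $h$ is least with $2^h>\sum_i a_i$. Let $P=\bar P^{\,m}$ with $m=\lceil\log_2Q\rceil$, and let $B$ be the least power of $Q$ exceeding $P$. Write $Q=Q_0Q_1$, where $Q_1$ is the largest divisor of $Q$ coprime to $P$. Then
$$Q_0\mid P,\qquad \pi^m\mid P,\qquad \pi\nmid B,\qquad \pi^m\ge Q_1>\sum_i a_i .$$

We need to test a remainder without losing the register. The idea of first multiplying by a large factor is taken from [4]. For $0\le u-l<B$, let $\mathrm{TEST}[l,u]$ be the sequence

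> multiply by $B$; $\mathrm{ADD}[-u,-l]$; divide by $P$; multiply by $P$; $\mathrm{ADD}[l,u]$; divide by $B$.

It can succeed exactly when $Bx\in[l,u]+P\mathbb Z$. Any result $x'$ satisfies $|Bx'-Bx|\le u-l<B$, so $x'=x$.

Define $c_i\in[0,Q_1-1]$ by $P^{\,n-i+1}c_i\equiv a_i \pmod{Q_1}$, and put $r_i=Bc_i\bmod P$. Define $t^*\in[0,Q-1]$ by $t^*\equiv t\pmod{Q_1}$ and $Q_0\mid t^*$. For $i=1,\dots,n$, the program performs the round
$$\text{multiply by }P;\quad\mathrm{ADD}[0,c_i];\quad\mathrm{TEST}[0,r_i];\quad\mathrm{TEST}[r_i,P].$$
It then multiplies by $P$, subtracts $t^*$ and divides by $Q$. A last ADD, with a sufficiently wide interval, allows the register to return to 0. All nodes have balance 0.

**Theorem 2** *If $\Gamma$ does not consist of powers of one integer, then $\mathrm{IF}(\Gamma,\text{paths})$ is NP-complete.*

**Proof**
Membership in NP follows as before. The program has $O(n\log(1+\sum_i a_i))$ instructions and can be computed in polynomial time.

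Let $e\in[0,c_i]$ be the number added at the start of round $i$. The only residues modulo $P$ that meet both $[0,r_i]$ and $[r_i,P]$ are 0 and $r_i$. So both tests can succeed exactly when $Be\equiv0$ or $Be\equiv Bc_i\pmod P$. Since $B$ is invertible modulo $\pi^m>c_i$, this holds exactly for $e\in\{0,c_i\}$.

The possible values before the subtraction of $t^*$ are therefore
$$\sum_i P^{\,n-i+1}c_i\xi_i,\qquad \xi\in\{0,1\}^n.$$
Each is divisible by $Q_0$ and congruent to $\sum_i a_i\xi_i$ modulo $Q_1$. Thus the division by $Q$ succeeds exactly when $\sum_i a_i\xi_i\equiv t\pmod{Q_1}$. Both sides lie in $[0,Q_1-1]$, so this congruence is an equality.

□

## 3 The arcs on one edge

Our algorithms apply to a wider class of systems. A *forest program* is a system
$$Ax=b,\qquad l\le x\le u,\qquad x\text{ integral},$$
with integer data, whose rows are the nodes of a forest. The nonzero entries of each column must lie in one node or in two adjacent nodes. By the bound on solution size [12], we may assume that $l$ and $u$ are finite. We may also assume that $l\le u$, that no column is zero, and that the forest is a rooted tree.

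Assign each column to the row in its support that is farthest from the root. Let $J_v$ be the set of columns assigned to $v$, and let $v'$ be the parent of $v$. Define
$$R_v=\Big\{\Big(b_v-\sum_{j\in J_v}A_{vj}x_j,\ \sum_{j\in J_v}A_{v'j}x_j\Big):x_j\in[l_j,u_j]\Big\},$$
where the second coordinate is 0 at the root. For $R\subseteq\mathbb Z^2$, write $R(S)=\{t:(s,t)\in R\text{ for some }s\in S\}$.

Let $T_v$ be the set of amounts that the subtree of $v$ can contribute to row $v'$ while satisfying its own rows. Then
$$T_v=R_v\Big(\sum_{c\text{ child of }v}T_c\Big).\tag{1}$$
Sums of sets are Minkowski sums, and the empty sum is $\{0\}$. The program is feasible if and only if $T_{\rm root}\neq\emptyset$.

These sets can have exponentially many elements, so we need short descriptions of them.

**Definition 2** *A* block *is a subset of $\mathbb Z$ or $\mathbb Z^2$ given in the form $F_0+\sum_j[0,u_j]\,c_j$. The finite set $F_0$, its* core, *is listed explicitly, and the nonzero integer vectors $c_j$ are its* generators. *In measuring its size, we count the diameter of the core in unary and everything else in binary.*

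Diameters refer to the maximum norm. Each $R_v$ is a block with a one-point core, and sums and negatives of blocks are blocks.

For the next three lemmas, fix an integer $\Delta\ge1$ and put $M=(2\Delta^2)!$. Let $R\subseteq\mathbb Z^2$ be a block whose generators have entries of absolute value at most $\Delta$.

**Lemma 2** *In polynomial time one can compute a set $F\subseteq\mathbb Z^2$ of polynomial diameter and integers $u'_j\ge0$ such that*
$$R=F+M(\Pi\cap\mathbb Z^2),\qquad \Pi=\Big\{\sum_j\theta_jc_j:\theta_j\in\mathbb R,\ 0\le\theta_j\le u'_j\Big\}.$$

**Proof**
Let $u'_j=\max\{0,\lfloor u_j/M\rfloor-1\}$ and $r_j=u_j-Mu'_j<2M$. Then
$$[0,u_j]=[0,r_j]+M[0,u'_j]=[0,r_j]+[0,Mu'_j].$$
Put $F=F_0+\sum_j[0,r_j]c_j$. All partial sums have polynomial diameter, so $F$ can be listed in polynomial time. The first equality above gives $R\subseteq F+M(\Pi\cap\mathbb Z^2)$.

Conversely, let $y\in\Pi\cap\mathbb Z^2$. Choose a vertex $\theta$ of the polytope $\{\theta:0\le\theta\le u',\ \sum_j\theta_jc_j=y\}$. The coordinates strictly between their bounds belong to linearly independent generators, so there are at most two of them. By Cramer's rule, $M\theta$ is integral. Hence $My\in\sum_j[0,Mu'_j]c_j$, and the second equality gives $F+My\subseteq R$.

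□

The polygon $\Pi$, possibly degenerate, has the form
$$\Pi=\{(x,y):x_-\le x\le x_+,\ \varphi(x)\le y\le\psi(x)\}.$$
Here $\varphi$ is convex, $\psi$ is concave, and both are piecewise linear with a bounded number of pieces. Their slopes are slopes of generators. These have absolute value at most $\Delta$, and distinct ones differ by at least $\Delta^{-2}$. We write $\Pi_x$ for the real interval from $\varphi(x)$ to $\psi(x)$, taken to be empty outside the range of $x$.

**Lemma 3** *The set $R(\{0\})$ can be written in polynomial time as a block with the single generator $M$.*

**Proof**
It is the union of the sets $f_2+M(\Pi_{-f_1/M}\cap\mathbb Z)$ over all $f=(f_1,f_2)\in F$ with $M\mid f_1$. If all of them are empty, take an empty core. Otherwise write the nonempty ones as $f_2+M[\alpha_f,\beta_f]$. By the bound on the slopes, any two numbers $\alpha_f$ differ by at most $\Delta\operatorname{diam}F+1$, and so do any two numbers $\beta_f$. With $u=\min_f(\beta_f-\alpha_f)$ we obtain
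$$R(\{0\})=\Big(\bigcup_f\big(f_2+M[\alpha_f,\beta_f-u]\big)\Big)+[0,u]M .$$
The set in parentheses has polynomial diameter.

□

The next lemma separates the part of $\Pi$ where the two boundaries are parallel. Everywhere else, a few elements of a set already determine its whole image.

**Definition 3** *A* strip *of slope $\lambda\neq0$ is a relation $F+MZ$, where $F\subseteq\mathbb Z^2$ is finite and*
$$Z=\{(x,y)\in\mathbb Z^2:x\in I,\ \alpha\le y-\lambda x\le\beta\}$$
*for a finite interval $I$ and rationals $\alpha,\beta$. The diameter of $F$ is again counted in unary.*

**Lemma 4** *In polynomial time one can compute a relation $R^\circ\subseteq R$ and a list of finite arithmetic progressions of difference $M$ with the following properties. The relation $R^\circ$ is empty or is a strip whose slope is that of a generator. For every finite $S\subseteq\mathbb Z$,*
$$R(S)=R^\circ(S)\cup R(S^*),$$
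*where $S^*$ consists of the least and the greatest element of $S$ in each listed progression that meets $S$.*

**Proof**
Call a subinterval $I$ of $[x_-,x_+]$ *plain* if $\varphi$ and $\psi$ are affine on $I$ and any two sections $\Pi_x$ with $x\in I$ intersect. If $x\le x'\le x''$ lie in a plain interval, then $\Pi_{x'}$ lies in the convex hull of $\Pi_x\cup\Pi_{x''}$. This union is itself an interval, so
$$\Pi_{x'}\subseteq\Pi_x\cup\Pi_{x''}.\tag{2}$$

Let $I_0$ be the real interval on which the concave function $\psi-\varphi$ is largest. On $I_0$ the functions $\varphi$ and $\psi$ differ by a constant, so both are affine with the same slope $\lambda$. If $I_0$ is a point or $\lambda=0$, the integers in $I_0$ form a plain interval, and we put $R^\circ=\emptyset$. Otherwise let $Z$ consist of the integer points of $\Pi$ above $I_0$, and put $R^\circ=F+MZ$.

To the left of $I_0$, all slopes of $\psi-\varphi$ are at least $\Delta^{-2}$. There the section $\Pi_x$ has length at least $(x-x_-)\Delta^{-2}$. Consider a range
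$$D\le x-x_-\le(1+\Delta^{-3})D,\qquad D\ge1,$$
restricted to this side. On it $\varphi$ varies by at most $D\Delta^{-2}$, and all sections have at least this length. Any two of these sections therefore intersect.

The point $x_-$ and $O(\log(2+x_+-x_-))$ such ranges cover the integers to the left of $I_0$. Cutting the ranges at the breakpoints of $\varphi$ and $\psi$ makes them plain. The right side is symmetric.

List the progressions $f_1+MI$ for all $f\in F$ and all plain intervals $I$ just constructed. Let $(s,t)\in R\setminus R^\circ$ with $s\in S$. Then $(s,t)=f+M(x,y)$, where $f\in F$, $y\in\Pi_x$, and $x$ lies in one of these intervals $I$. By (2), $t$ is also an image of the least or the greatest element of $S\cap(f_1+MI)$. This proves one inclusion, and the other is immediate.

□

## 4 Composing strips

Fix an integer $q\ge2$. A *digit automaton* consists of an integer offset $o$ and a layered nondeterministic finite automaton. The automaton reads words $d_0\dots d_{K-1}$ of one length $K\ge1$ over $[0,q-1]$. It represents the set of numbers $o+\sum_jd_jq^j$ given by its accepted words.

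This representation is classical, see for example [3]. For fixed $M$, the usual constructions with products and bounded carries take polynomial time for each of the following tasks:

- representing a finite interval or a finite progression of difference $M$;
- forming the sum or intersection of two sets, or the union of a list of sets;
- forming the image or preimage under $x\mapsto Mx+\rho$.

Emptiness is a reachability test. Least and greatest elements are found by binary search.

Applying a product construction at each node of a path would give exponential size. We avoid this by eliminating the variables in a different order. Each step will be a Fourier–Motzkin step with unit coefficients, and such steps are well known to be exact over the integers [10]. The main point is that only polynomially many different inequalities arise.

**Lemma 5** *Fix $q$, $M$ and a finite set of slopes of the form $\pm q^j$ with $j\in\mathbb Z$. Given a digit automaton for $S$ and strips $R^\circ_1,\dots,R^\circ_n$ with these slopes, one can compute a digit automaton for $R^\circ_n(\cdots R^\circ_1(S)\cdots)$ in polynomial time.*

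**Proof**
Let $R_i^\circ=F_i+MZ_i$ have slope $\lambda_i$. We consider sequences $s_0\in S,s_1,\dots,s_n$ with $(s_{i-1},s_i)\in R^\circ_i$, and write $s_i=Mx_i+\rho_i$ with $0\le\rho_i<M$. It suffices to fix $\rho_0$ and $\rho_n$ and to represent the possible values of $x_n$.

Compute an automaton for $\{x:Mx+\rho_0\in S\}$, with offset $o$ and length $K$. Choose an integer $o'$ and a polynomially bounded $K'\ge1$ such that all possible $x_n$ lie in $o'+[0,q^{K'}-1]$.

*Step 1: a chain of difference constraints.* Put $\kappa_i=\kappa_{i-1}/\lambda_i$, where $\kappa_0=q^{O(n)}$ is chosen so that all $\kappa_i$ are integers. For $y_i=\kappa_ix_i$ we have
$$y_i-y_{i-1}=\kappa_i(x_i-\lambda_ix_{i-1}).\tag{3}$$
We use the ordered list of variables
$$w_K,\dots,w_0,\ y_0,\dots,y_n,\ z_0,\dots,z_{K'}.$$

Each variable must be a multiple of a power of $q$, called its *grid*. The grids of $w_j$, $y_i$ and $z_j$ are $\kappa_0q^j$, $|\kappa_i|$ and $|\kappa_n|q^j$. As an exception, the two end variables get a grid larger than all others. They will eventually be set to 0.

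Each variable also takes a *label*. The label of $w_j$ is a state of the input automaton after $j$ digits, initial for $j=0$ and accepting for $j=K$. The label of $y_i$ is a residue $\rho_i$, fixed for $i=0,n$. The $z_j$ have a single dummy label.

Consecutive variables $x,y$ are joined by a *link*, which is a list of alternatives called *cells*. A cell prescribes the labels of $x$ and $y$ and imposes bounds
$$a\le x\le b,\qquad c\le y\le d,\qquad l\le y-x\le u.\tag{4}$$
The numbers $l,u$ are finite. Each of $a,b,c,d$ is either finite in all cells of the link or infinite in all of them. A link is satisfied if one of its cells is.

The initial cells are the following, with all admissible labels where none are specified:

- For each transition reading a digit $\delta$ at position $j$, the cell $w_j-w_{j+1}=\kappa_0q^j\delta$, labelled by the two states of the transition.
- The cells $y_0-w_0=\kappa_0o$ and $z_0-y_n=-\kappa_no'$.
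- For each $f=Mh+(\rho,\rho')\in F_i$, with $h\in\mathbb Z^2$ and admissible residues $\rho,\rho'$, the cell $(x_{i-1},x_i)\in h+Z_i$ with labels $\rho,\rho'$. By (3), it has the form (4) in $y_{i-1},y_i$.
- For each $j<K'$ and each digit $\delta$, the *output cell* $z_{j+1}-z_j=-\kappa_nq^j\delta$.

By construction, $o'+\sum_j\delta_jq^j$ is a possible value of $x_n$ exactly when all links can be satisfied with $w_K=z_{K'}=0$, using the output cells of $\delta_0,\dots,\delta_{K'-1}$.

The *unit* of a link is the smaller of its two grids. We always round its lower bounds up, and its upper bounds down, to multiples of the unit. This does not change the solutions.

*Step 2: elimination.* Repeatedly choose an inner variable $y$ of smallest grid, and let $x,z$ be its neighbours. Both links at $y$ have the grid of $y$ as their unit. Take a cell $(a,b,c,d,l,u)$ of the left link and a cell $(a',b',c',d',l',u')$ of the right link that agree on the label of $y$. With $C=\max(c,a')$ and $D=\min(d,b')$, the constraints on $y$ are
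$$\max(C,\ x+l,\ z-u')\le y\le\min(D,\ x+u,\ z-l').$$

All six terms are multiples of the grid of $y$, because the grids are powers of $q$. So a suitable $y$ exists exactly when each term on the left is at most each term on the right. We discard the pair of cells if $C>D$, $l>u$ or $l'>u'$. Otherwise we form the cell
$$\begin{aligned}\max(a,C-u)&\le x\le\min(b,D-l),\\ \max(c',C+l')&\le z\le\min(d',D+u'),\\ l+l'&\le z-x\le u+u',\end{aligned}\tag{5}$$
with the given labels of $x$ and $z$. These cells, rounded and without duplicates, form the new link between $x$ and $z$. It describes exactly the values and labels of $x,z$ that extend to $y$.

*Step 3: the number of cells.* For integers $e,E\ge0$, say that a link has *spread* $(e,E)$ if any two of its cells differ by at most $e$ units in each of $l,u$, and by at most $E$ units in each finite bound among $a,b,c,d$.

All initial links have a common spread $(e_0,E_0)$ of polynomial magnitude. For the strips this holds because $\operatorname{diam}F_i$ is counted in unary and the grids of $y_{i-1}$ and $y_i$ have bounded ratio. For the other links it is immediate.

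Suppose links of spreads $(e_1,E_1)$ and $(e_2,E_2)$ are merged. By (5), the new link has spread
$$\big(e_1+e_2,\ \max(E_1,E_2)+\max(e_1,e_2)\big).$$
Here we use that the new unit is at least the old one, and that numbers at most $k$ units apart, for an integer $k$, remain so after rounding in the same direction.

If there are $L$ initial links, every later link therefore has spread $(Le_0,\,E_0+L^2e_0)$. For each pair of labels it has at most
$$(Le_0+1)^2(E_0+L^2e_0+1)^4$$
cells. The bounds in (5) keep polynomial encoding length. Thus the whole elimination takes polynomial time.

*Step 4: the output automaton.* Call a link *active* if its right end is the first remaining variable $z_j$. The grids of the $z_j$ increase strictly, so these variables are eliminated in order. In particular, all links to the right of the active link are still in their initial form.

The states of the new automaton are the pairs consisting of a stage of the elimination and a cell of the link active at that stage. The states of stage 0 are initial. The transitions to the next stage are as follows:

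- If the active link is not involved, each cell passes to itself without reading a digit.
- If it is merged with the link to its left, each cell passes without reading a digit to every cell formed from it by (5).
- If it is merged with the link to its right, each cell passes on reading $\delta$ to the cell formed from it and the output cell of $\delta$, unless that pair is discarded.

At the last stage a single link joins $w_K$ to $z_{K'}$. Its cells that admit $(0,0)$ are accepting.

By induction and Step 2, the cells reachable at a given stage on a given word describe exactly those values and labels of the ends of the active link that extend to the eliminated variables between them, using the output cells of that word. By Step 1, the automaton accepts exactly the digit strings of the possible values of $x_n-o'$. It has polynomial size by Step 3. Removing the empty moves gives the required digit automaton.

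□

## 5 The forest algorithm

Call a family of blocks in $\mathbb Z^2$ *$q$-adic* if every generator is horizontal, vertical, or has slope $\pm q^j$ with $j\in\mathbb Z$. Algorithm 1 applies a sequence of such blocks to a set $S_0$. Lemma 5 handles the strips, and every other contribution is restarted from a short list of progressions.

**Algorithm 1** Image along a path

```
L_0 = S_0
for i = 1, ..., n do
    compute R_i° and the progressions of Lemma 4 for R_i
    compute the sample S* of S_(i-1) from its automaton
    L_i = R_i(S*), as a union of progressions
    for j = 0, ..., i-1 do
        U_j = R_i°( ... R_(j+1)°(L_j) ... ), by one call of Lemma 5
    end for
    S_i = U_0 ∪ ... ∪ U_(i-1) ∪ L_i
end for
```

Here $U_j$ is empty if one of the relations involved is empty.

**Lemma 6** *Fix $q$ and $\Delta$. Given a digit automaton for $S_0$ and $q$-adic blocks $R_1,\dots,R_n$ with generator entries bounded by $\Delta$, Algorithm 1 computes a digit automaton for $R_n(\cdots R_1(S_0)\cdots)$ in polynomial time.*

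**Proof**
The computed sets satisfy $S_i=R_i^\circ(S_{i-1})\cup L_i$. By Lemma 4, this equals $R_i(S_{i-1})$.

By Lemma 2, the image of one number under $R_i$ is a union of polynomially many progressions of difference $M$. The size of the sample is at most twice the length of the list in Lemma 4. For $i\ge1$, the automaton for $L_i$ therefore has size polynomial in the size of $R_i$, independently of the automaton for $S_{i-1}$.

So all $O(n^2)$ calls of Lemma 5 have inputs bounded by one polynomial. The automata for the $S_i$ are used only to compute samples and as the final output.

□

Let $\Sigma_k$ be the spider with $k$ legs of $k$ edges each.

**Theorem 3** *Fix $\Delta$, $k$ and $q\ge2$. Feasibility of forest programs with $|A_{ij}|\le\Delta$ can be decided in polynomial time in each of the following cases:*

1. *The forest contains no path with $k$ edges.*
2. *The forest has no $\Sigma_k$ minor, and every nonzero entry of $A$ has the form $\pm q^j$.*

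**Proof**
Call a node *shallow* if its subtree has height less than $k$, and *deep* otherwise.

For a shallow node $v$, let $W_v$ be the sum of the sets $T_c$ of its children. By (1),
$$T_v=\big(R_v-(W_v\times\{0\})\big)(\{0\}).$$
Lemma 3 lets us compute these sets as blocks, level by level. Each level increases the total size polynomially and replaces the bound on the generators by another constant. There are at most $k$ levels, so this takes polynomial time. In case 1 every node is shallow, and we are done.

Consider case 2 with a deep root. For a deep node $v$, let $W_v$ be the sum of the sets $T_c$ of its shallow children, and put $\tilde R_v=R_v-(W_v\times\{0\})$. The additional generators are horizontal. Hence the blocks $\tilde R_v$ are $q$-adic, and their generators obey a common constant bound. Moreover,
$$T_v=\tilde R_v\Big(\sum_{c\text{ deep child of }v}T_c\Big).$$

The deep nodes form a subtree containing the root. From every deep node without deep children, a path with $k$ edges leads down through shallow nodes, and these paths are disjoint. If there were $k$ such nodes, contracting the deep subtree would give a $\Sigma_k$ minor. So there are fewer than $k$ of them, and also fewer than $k$ nodes with two or more deep children.

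The deep nodes thus split into fewer than $2k$ upward paths, on each of which every node but the first has exactly one deep child. We process these paths from the bottom up. For each, we form the sum of the fewer than $k$ sets belonging to the deep children of its first node, and apply Lemma 6. This is a bounded number of polynomial-time operations on automata. Finally we test whether $T_{\rm root}$ is empty.

□

The degree of the polynomial may depend on $k$. We can now prove the classification announced in the introduction.

**Theorem 4** *Let $\Gamma\not\subseteq\{1\}$ be a fixed finite set of positive integers, and let $\mathcal C$ be a fixed minor-closed class of forests.*

1. *If $\Gamma$ consists of powers of one integer, then $\mathrm{IF}(\Gamma,\mathcal C)$ is NP-complete if $\mathcal C$ contains all spiders, and polynomial otherwise.*
2. *For every other $\Gamma$, $\mathrm{IF}(\Gamma,\mathcal C)$ is NP-complete if $\mathcal C$ contains all paths, and polynomial otherwise.*

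**Proof**
Theorems 1 and 2 give the hardness statements. For the algorithms, note that the balance equations form a forest program whose nonzero entries are 1 and $-\mu$ with $\mu\in\Gamma$.

Every spider is a minor of $\Sigma_k$ for large $k$. So if $\mathcal C$ misses a spider, there is a $k$ such that no member of $\mathcal C$ has a $\Sigma_k$ minor. If $\mathcal C$ misses a path, the paths in its members have bounded length. Theorem 3 applies in both cases.

□

Part 2 holds for all minor-closed classes of graphs. Indeed, graphs without long paths have bounded treedepth, and integer programs with bounded entries are polynomial when the graph on their rows has bounded treedepth [9]. We make no such claim for part 1.

The next statement answers the first question of [4].

**Corollary 1** *For a fixed integer $\Delta$, feasibility of path-like integer programs $Ax=b$, $l\le x\le u$, with $|A_{ij}|\le\Delta$ is polynomial if $\Delta\le2$ and NP-complete if $\Delta\ge3$.*

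**Proof**
The entries $\pm1,\pm2$ are signed powers of 2, and a path has no $\Sigma_3$ minor. So Theorem 3 applies for $\Delta\le2$. For $\Delta\ge3$, use Theorem 2 with $\Gamma=\{1,2,3\}$.

□

## 6 Paths without upper bounds

The reduction of Theorem 2 needs capacities to limit its additions. Without upper bounds, the polygon of Lemma 2 becomes a cone. Then either the sampling argument covers the whole relation, or the relation lies on a line. This answers the second question of [4].

**Theorem 5** *For every fixed $\Delta$, feasibility of path-like integer programs $Ax=b$, $x\ge0$, with $|A_{ij}|\le\Delta$ can be decided in polynomial time. In particular, for every fixed $\Gamma$, $\mathrm{IF}(\Gamma,\text{paths})$ is polynomial on instances in which all upper capacities are infinite.*

**Proof**
Root the path at its last row, and let $R_1,\dots,R_n$ be the relations of Section 3, now with infinite upper bounds. By [12], we can compute a number $H$ of polynomial encoding length such that the recursion
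$$T_0=\{0\},\qquad T_i=R_i(T_{i-1})\cap[-H,H]$$
ends with $T_n\ne\emptyset$ exactly when the program is feasible. We store each $T_i$ as a list of arithmetic progressions with arbitrary differences. Each progression needs $O(\log H)$ bits.

Suppose first that the generators of $R_i$ span the plane. The proof of Lemma 2 works with $r_j=M-1$ and $u'_j=\infty$, since the polyhedron used there is still pointed. It gives $R_i=F+M(\Pi\cap\mathbb Z^2)$ for a two-dimensional cone $\Pi$.

For $x>0$ we have $\Pi_x=x\Pi_1$. If $\Pi_1$ is nonempty and bounded, its ends are distinct slopes of generators. Then every range $D\le x\le(1+\Delta^{-3})D$ satisfies (2), as in Lemma 4. If $\Pi_1$ is empty or unbounded, the sections for $x>0$ are monotonically nested, and (2) holds as well. The case $x<0$ is symmetric, and $x=0$ forms a range of its own.

Only values $|x|\le H+\max_{f\in F}|f_1|$ matter, and polynomially many ranges cover them. As in Lemma 4, we obtain $R_i(T_{i-1})=R_i(S^*)$ for a sample $S^*$, which we compute by intersecting progressions. The new list has at most $|F|\,|S^*|$ members. This is bounded by a polynomial that does not depend on the length of the old list.

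Now suppose that the generators do not span the plane. If there are none, $R_i$ is a single point. Otherwise write them as $m_jd$, with $d\in\mathbb Z^2$, $|m_j|\le\Delta$, $\gcd_j m_j=1$ and some $m_j>0$. If both signs occur, the nonnegative integer combinations of the $m_j$ form all of $\mathbb Z$. If not, they form a set of nonnegative integers that contains every integer from $\Delta^2$ on, and its smaller elements are easily listed.

Thus $R_i$ consists of at most $\Delta^2$ points and one set $\{r+md\}$, where $r\in\mathbb Z^2$ and $m$ ranges over $\mathbb Z$ or a half-line of integers. The latter set maps a progression to at most one progression within $[-H,H]$, found by solving a linear Diophantine equation. So the list grows by at most $\Delta^2$ members.

In both cases the step takes time polynomial in the input and the current list, and all lists have polynomial length.

□
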